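# SECANTS OF THE MATRIX ABSOLUTE VALUE AND A P-MATRIX THEOREM FOR SEMIDEFINITE COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

The matrix absolute-value function is strongly semismooth but not piecewise linear. This paper determines its secants and uses them to extend the P-matrix theorem to semidefinite complementarity. The first part shows that any two complementary pairs of semidefinite matrices are diagonalized by one change of basis. The second part shows that the linear problem defined by an operator $L$ is uniquely solvable for all data if and only if $XL(X)$, $X\ne0$, is never diagonalizable with real nonpositive eigenvalues. It has a unique solution that is Lipschitzian in the data if and only if $2^n$ "staircase" minors of $L$ are positive in every orthonormal basis. Similar tests characterize strong regularity of continuously differentiable nonlinear problems. A smoothing Newton method converges globally on the first class of linear problems, and quadratically on the second.

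**1. Introduction.** Let $L$ be a linear operator on the real symmetric $n\times n$ matrices. Given a symmetric matrix $Q$, the semidefinite linear complementarity problem (SDLCP) is to find $X$ such that

$$X\succeq0,\qquad L(X)+Q\succeq0,\qquad \langle X,L(X)+Q\rangle=0. \tag{1}$$

Sun and Sun (2002) proved that $|Z|=\sqrt{Z^2}$ is strongly semismooth, in order to bring nonsmooth and smoothing Newton methods to (1) and its nonlinear versions. Semismoothness controls the error of linearization. One also needs to know when the solution is unique and stable, and when the Newton equations can be solved. These questions concern the secants $(Z_1-Z_2,\ |Z_1|-|Z_2|)$.

In the vector case they have a classical answer. A linear complementarity problem is uniquely solvable for all data if and only if its matrix reverses the sign of no nonzero vector, and if and only if all principal minors are positive (Samelson et al. 1958, Fiedler and Pták 1962).

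Gowda and Song (2000) began the corresponding study of (1). They call $L$ *globally uniquely solvable* (GUS) if (1) has exactly one solution for every $Q$. They say that $L$ has the *P-property* if no $X\neq0$ commutes with $L(X)$ and satisfies $XL(X)\preceq0$. They showed that the P-property is too weak, and that GUS amounts to the P-property together with a commutation condition on the solutions of (1) for all $Q$. Many variants followed (Gowda et al. 2003, Chen and Qi 2006, Gowda and Sznajder 2006, Chua and Yi 2010). To our knowledge, characterizations of GUS that do not refer to the solutions were available only for special operators, and for the second-order cone (Yang and Yuan 2013), which covers $n=2$.

We prove the following for every $L$ and every $n$.

* $L$ is GUS if and only if there is no $X\ne0$ for which $XL(X)$ is diagonalizable with eigenvalues in $(-\infty,0]$.
* $L$ is GUS with a Lipschitzian solution map if and only if $XL(X)$ has an eigenvalue outside $(-\infty,0]$ for every $X\ne0$.
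* The latter holds if and only if, in every orthonormal basis of $\mathbb R^n$, the $2^n$ principal minors of $L$ indexed by symmetric staircase patterns are positive.

The local counterpart of these properties is strong regularity (Robinson 1980). For semidefinite complementarity, Pang et al. (2003) characterized it by the Lipschitzian invertibility of a directional derivative and by degree-theoretic conditions. For optimization problems it is described by second-order and nondegeneracy conditions (Sun 2006, Chan and Sun 2008). Ma and Sun (2025) showed that it is equivalent to the Aubin property, so it can also be tested with the normal cone formula of Ding et al. (2014). We obtain an eigenvalue test and a staircase determinant test, with no monotonicity or symmetry assumption. We also show that strong regularity is equivalent to uniform invertibility of the smoothing Newton matrices, extending a result of Chan and Sun (2008) for linear semidefinite programs.

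The secants are computed in §2 and their local limits in §3. Linear problems are treated in §4, nonlinear problems in §5, and Newton's method in §6.

We use the following notation.

* $\mathcal S=\mathcal S(n_1,\dots,n_m)$ is the space of real symmetric block-diagonal matrices of order $n=\sum n_k$, with the trace inner product, and $\nu=\dim\mathcal S$. The vector case is $n_1=\dots=n_m=1$.
* $\mathcal G$ is the group of nonsingular matrices with the same block structure.
* $\sigma(M)$ is the set of complex eigenvalues of $M$, and $\mathbb R_-=(-\infty,0]$.
* $\Pi_{\mathcal E}$ is the orthogonal projector onto a subspace $\mathcal E$, and $[Z]_+=(Z+|Z|)/2$.
* $\mathcal C=\{(X,Y)\in\mathcal S^2: X\succeq0,\ Y\succeq0,\ XY=0\}$ is the set of *complementary pairs*. The map $c(Z)=([Z]_+,[-Z]_+)$ is a Lipschitzian homeomorphism of $\mathcal S$ onto $\mathcal C$, with inverse $(X,Y)\mapsto X-Y$. Thus $\mathcal C$ is a linear image of the graph of $|\cdot|$.

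**2. The secants of the absolute-value function.** For $P\in\mathcal G$ put

$$P\cdot(U,V)=(PUP^T,\ P^{-T}VP^{-1}).$$

This action preserves $\mathcal C$ and replaces $UV$ by $PUVP^{-1}$. All statements in this section hold block by block, so we take $m=1$ in the proofs.

**2.1. Simultaneous diagonalization.** The first lemma is known from the theory of balanced realizations (see Zhou et al. 1996).

LEMMA 2.1. *If $A,B\succeq0$, then $P\cdot(A,B)$ is a pair of diagonal matrices for some $P\in\mathcal G$.*

PROOF. We may assume that $A=\operatorname{diag}(I,0)$. In the same partition, $B\succeq0$ gives $B_{12}=B_{11}K$ for some $K$. The action of $\begin{pmatrix}I&K\\0&I\end{pmatrix}$ fixes $A$ and removes $B_{12}$. Orthogonal transformations of the two diagonal blocks finish the proof. □

THEOREM 2.2. *For any $(X_1,Y_1),(X_2,Y_2)\in\mathcal C$ there is $P\in\mathcal G$ such that all four matrices in $P\cdot(X_1,Y_1)$ and $P\cdot(X_2,Y_2)$ are diagonal.*

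PROOF. By Lemma 2.1 we may assume that $A=X_1+X_2$ and $B=Y_1+Y_2$ are diagonal. Let

$$a=\{i:A_{ii}>0,\ B_{ii}>0\},\quad b=\{i:A_{ii}>0=B_{ii}\},\quad e=\{i:A_{ii}=0<B_{ii}\}.$$

After the action of a diagonal matrix, $A_{aa}=B_{aa}$, $A_{bb}=I$ and $B_{ee}=I$. The matrices $X_k$ are supported on $(a\cup b)^2$ and the matrices $Y_k$ on $(a\cup e)^2$. Hence $\langle (X_k)_{aa},(Y_k)_{aa}\rangle=0$, so the $aa$ blocks form complementary pairs. The equality $A_{aa}=B_{aa}$ reads

$$(X_1)_{aa}-(Y_1)_{aa}=(Y_2)_{aa}-(X_2)_{aa}.$$

A complementary pair is determined by its difference. Therefore

$$(X_1)_{aa}=(Y_2)_{aa},\qquad (X_2)_{aa}=(Y_1)_{aa},\qquad (X_1)_{aa}(X_2)_{aa}=0. \tag{2}$$

Since $A$ is diagonal, $(X_1)_{ab}=-(X_2)_{ab}$. By semidefiniteness, the columns of this matrix lie in the ranges of both $(X_1)_{aa}$ and $(X_2)_{aa}$. These ranges are orthogonal, so $(X_k)_{ab}=0$. In the same way $(Y_k)_{ae}=0$.

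The four matrices are thus block diagonal with respect to $a,b,e$. They commute on $a$ by (2). They commute on $b$, where $X_2=I-X_1$ and $Y_1=Y_2=0$, and likewise on $e$. One orthogonal matrix therefore diagonalizes them all. □

Geometrically, any two points on the graph of the matrix absolute value lie in a common linear copy of the graph of the vector absolute value.

**2.2. The secant cone and its closure.** Define the cones

$$\mathcal D=\mathcal C-\mathcal C,\qquad \mathcal W=\{(U,-WUW):U,W\in\mathcal S,\ W\succ0\}.$$

Both are invariant under $\mathcal G$.

THEOREM 2.3. *For $U,V\in\mathcal S$ the following are equivalent:*

(a) *$(U,V)\in\mathcal D$;*

(b) *for some $P\in\mathcal G$, $P\cdot(U,V)=(\operatorname{diag}u,\operatorname{diag}v)$ with $u_iv_i\le0$ for all $i$;*

(c) *$UV$ is diagonalizable and $\sigma(UV)\subset\mathbb R_-$.*

PROOF. For complementary scalar pairs, $(x_1-x_2)(y_1-y_2)=-x_1y_2-x_2y_1\le0$. Hence Theorem 2.2 gives (a) ⇒ (b). A diagonal pair $(U,V)$ with $UV\preceq0$ is the difference of the complementary pairs $([U]_+,[V]_+)$ and $([-U]_+,[-V]_+)$, so (b) ⇒ (a). Clearly (b) ⇒ (c).

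Under (c), choose $P$ with $PUVP^{-1}$ diagonal. The two symmetric matrices in $P\cdot(U,V)$ then have a symmetric product, so they commute. An orthogonal transformation gives (b). □

THEOREM 2.4. *We have $\mathcal W\subset\mathcal D$ and*

$$\overline{\mathcal W}=\overline{\mathcal D}=\{(U,V)\in\mathcal S^2:\sigma(UV)\subset\mathbb R_-\}. \tag{3}$$

PROOF. The action of $W^{1/2}$ takes $(U,-WUW)$ to a pair $(H,-H)$, so $\mathcal W\subset\mathcal D$. Let $\mathcal D^\circ$ consist of the pairs in Theorem 2.3(b) with all $u_iv_i<0$. This set is dense in $\mathcal D$ and contained in $\mathcal W$, which proves the first equality. By continuity of eigenvalues, $\sigma(UV)\subset\mathbb R_-$ on $\overline{\mathcal D}$.

Conversely, let $\sigma(UV)\subset\mathbb R_-$. We use induction on $n$, the case $n=1$ being clear. If $V$ is singular, we may assume that $V=\operatorname{diag}(V_1,0)$ with $V_1$ of order $n-1$. Then

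$$UV=\begin{pmatrix}U_{11}V_1&0\\U_{21}V_1&0\end{pmatrix}.$$

By induction, an arbitrarily small change of $(U_{11},V_1)$ puts this pair in $\mathcal D^\circ$. The upper left block is then diagonalizable with negative eigenvalues, so the whole product satisfies Theorem 2.3(c). The case of singular $U$ is symmetric.

Suppose that $U$ and $V$ are nonsingular. The matrix $M=UV$ has real eigenvalues, and $VM$ is symmetric. The canonical form for such matrices (Gohberg et al. 2005, Chapter 6) gives a real $P$ such that $PMP^{-1}$ is a direct sum of Jordan blocks $\lambda I+K$, and $P^{-T}VP^{-1}$ is the conformal direct sum of blocks $\pm E$. Here $K$ is the upper shift, and $E$ has ones on the antidiagonal and zeros elsewhere.

The corresponding block of $PUP^T$ is $\pm(\lambda I+K)E$, with $\lambda<0$. Replace it by the symmetric matrix $\pm(\lambda I+K+\varepsilon^2K^T)E$. If the block has order $k$, the new product has the eigenvalues

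$$\lambda+2\varepsilon\cos\frac{j\pi}{k+1},\qquad j=1,\dots,k.$$

They are distinct and negative for small $\varepsilon>0$. Hence the perturbed pair lies in $\mathcal D$. □

**3. The strict derivative.** We next let both ends of a secant approach one point. Limits of this kind govern Lipschitzian invertibility (Kummer 1991).

DEFINITION 3.1. For $\bar c\in\mathcal C$, let $\mathcal T(\bar c)$ be the closed cone of all limits of $(c_k-c_k')/t_k$, where $c_k,c_k'\in\mathcal C$ tend to $\bar c$ and $t_k\downarrow0$.

Write $\bar c=(\bar X,\bar Y)$. After an orthogonal transformation, both matrices are diagonal. Let $\alpha=\{i:\bar X_{ii}>0\}$ and $\gamma=\{i:\bar Y_{ii}>0\}$, and let $\beta$ contain the other indices. Let $\mathcal S_\beta$ be the space of $\beta\beta$ blocks, regarded also as a subspace of $\mathcal S$. The equation

$$\bar XV+U\bar Y=0 \tag{4}$$

says that

$$V_{\alpha\alpha}=0,\quad V_{\alpha\beta}=0,\quad U_{\beta\gamma}=0,\quad U_{\gamma\gamma}=0,\quad V_{\alpha\gamma}=-\bar X_{\alpha\alpha}^{-1}U_{\alpha\gamma}\bar Y_{\gamma\gamma}. \tag{5}$$

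A comparison of entries shows that (4) is also equivalent to $\bar XV+V\bar X+U\bar Y+\bar YU=0$.

THEOREM 3.2. *A pair $(U,V)$ lies in $\mathcal T(\bar c)$ if and only if (4) holds and $\sigma(UV)\subset\mathbb R_-$. Under (4), the last condition is equivalent to $\sigma(U_{\beta\beta}V_{\beta\beta})\subset\mathbb R_-$.*

PROOF. Under (5), $UV$ is block upper triangular in the order $\alpha,\beta,\gamma$. With $B=U_{\alpha\gamma}$, its diagonal blocks are

$$-B\bar Y_{\gamma\gamma}B^T\bar X_{\alpha\alpha}^{-1},\qquad U_{\beta\beta}V_{\beta\beta},\qquad -B^T\bar X_{\alpha\alpha}^{-1}B\bar Y_{\gamma\gamma}.$$

The first and third have their spectra in $\mathbb R_-$. This proves the second assertion.

Any two complementary pairs satisfy $X(Y-Y')+(X-X')Y'=0$. Passing to the limit and using (3) proves necessity in the first assertion.

For sufficiency, note that (5) does not involve the $\beta\beta$ blocks. Since $\mathcal T(\bar c)$ is closed, (3) allows us to assume that $(U_{\beta\beta},V_{\beta\beta})=c_1-c_2$, where $c_1,c_2$ are complementary pairs in $\mathcal S_\beta$. Define $K$ by

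$$K_{\alpha\alpha}=\tfrac12U_{\alpha\alpha}\bar X_{\alpha\alpha}^{-1},\qquad K_{\beta\alpha}=U_{\beta\alpha}\bar X_{\alpha\alpha}^{-1},\qquad K_{\gamma\alpha}=U_{\gamma\alpha}\bar X_{\alpha\alpha}^{-1},$$

$$K_{\gamma\beta}=-\bar Y_{\gamma\gamma}^{-1}V_{\gamma\beta},\qquad K_{\gamma\gamma}=-\tfrac12\bar Y_{\gamma\gamma}^{-1}V_{\gamma\gamma},$$

with all other blocks zero. For small $t>0$, the pairs $(I+tK)\cdot(\bar c+tc_1)$ and $\bar c+tc_2$ lie in $\mathcal C$. Their difference, divided by $t$, tends to

$$c_1-c_2+(K\bar X+\bar XK^T,\ -K^T\bar Y-\bar YK).$$

By (5), this is $(U,V)$. □

Substituting $U=(K+H)/2$ and $V=(K-H)/2$ extends Theorem 4.6 of Sun and Sun (2002) to singular matrices.

COROLLARY 3.3. *The limits of $(|Z_k+t_kH_k|-|Z_k|)/t_k$, as $Z_k\to Z$, $H_k\to H$ and $t_k\downarrow0$, are exactly the $K\in\mathcal S$ such that*

$$|Z|K+K|Z|=ZH+HZ,\qquad \sigma\big((H+K)(H-K)\big)\subset[0,\infty).$$

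**4. Unique solvability of linear problems.** Let $L:\mathcal S\to\mathcal S$ be linear, and define

$$\Psi:\mathcal C\to\mathcal S,\qquad \Psi(X,Y)=Y-L(X).$$

The solutions of (1) correspond to the points of $\Psi^{-1}(Q)$. For $P\in\mathcal G$, let $L_P(X)=P^TL(PXP^T)P$. The graph of $L_P$ is the image of the graph of $L$ under the action of $P^{-1}$.

**4.1. The GUS property.**

THEOREM 4.1. *The following are equivalent:*

(a) *$L$ is GUS;*

(b) *there is no $X\ne0$ such that $XL(X)$ is diagonalizable with spectrum in $\mathbb R_-$;*

(c) *$L_P$ has the P-property for every $P\in\mathcal G$.*

PROOF. The map $\Psi$ is injective if and only if the graph of $L$ meets $\mathcal D$ only at zero. By Theorem 2.3, this is equivalent to each of (b) and (c). Since $\mathcal C$ is homeomorphic to $\mathcal S$, an injective $\Psi$ has an open range by invariance of domain. The range is a cone containing zero, so it is all of $\mathcal S$. □

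Thus GUS coincides with the "super P-property" of Gowda and Sznajder (2006). The convexity theorem of Cottle et al. (1989) extends in the same way.

COROLLARY 4.2. *The solution set of (1) is convex for every $Q$ if and only if $XL(X)=0$ whenever $XL(X)$ is diagonalizable with spectrum in $\mathbb R_-$.*

PROOF. The pairs $(U,L(U))\in\mathcal D$ are exactly the differences of two points in a common fiber of $\Psi$. On the segment between two such points, $\langle X,Y\rangle=-t(1-t)\operatorname{tr}(UL(U))$ for $0\le t\le1$. By Theorem 2.3(c), this trace vanishes only if $UL(U)=0$. □

**4.2. Staircase minors.**

DEFINITION 4.3. A *staircase* is a symmetric set $S$ of positions within the diagonal blocks, with the following property: if $(i,j)\in S$, then $S$ contains every $(i',j')$ in the same block with $i'\le i$ and $j'\le j$. Let $\mathcal E_S$ be the space of matrices in $\mathcal S$ supported on $S$.

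A *staircase subspace* is a subspace $\mathcal E=P\mathcal E_SP^T$ with $P\in\mathcal G$ orthogonal. The corresponding *staircase minor* of $L$ is

$$\Delta_L(\mathcal E)=\det(\Pi_{\mathcal E}L|_{\mathcal E}),\qquad \Delta_L(\{0\})=1.$$

In a block of order $p$, the staircases are the self-conjugate Young diagrams in a $p\times p$ square. There are $2^p$ of these, and hence $2^n$ staircases in all. In the vector case the staircase minors are the principal minors.

Congruence by an upper triangular matrix in $\mathcal G$ preserves $\mathcal E_S$. By the QR factorization, congruence by any $P\in\mathcal G$ therefore permutes the staircase subspaces. The sign of $\Delta_L(\mathcal E)$ is that of the determinant of the bilinear form $\langle\cdot,L(\cdot)\rangle$ in any basis of $\mathcal E$. Consequently, if all staircase minors of $L$ are positive, so are those of $L_P$.

We now prove the main result.

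THEOREM 4.4. *The following are equivalent:*

(a) *$L$ is GUS, and the solution of (1) is a Lipschitzian function of $Q$ on $\mathcal S$;*

(b) *for every $X\ne0$, the matrix $XL(X)$ has an eigenvalue outside $\mathbb R_-$;*

(c) *all staircase minors of $L$ are positive;*

(d) *all linear operators in a neighborhood of $L$ are GUS.*

PROOF. Suppose that (b) holds. By (3) and compactness of the unit sphere, there is $\kappa$ such that

$$\|(U,V)\|\le\kappa\|V-L(U)\|\qquad\forall\,(U,V)\in\overline{\mathcal D}. \tag{6}$$

This inequality persists, with $2\kappa$, for operators near $L$. With Theorem 4.1 it gives (a) and (d).

(a) ⇒ (b). A Lipschitz constant $\kappa$ gives $\|U\|\le\kappa\|V-L(U)\|$ on $\mathcal D$, and hence on $\overline{\mathcal D}$. Now use (3).

(d) ⇒ (b). If (b) fails at $U\neq0$, take $(U_k,V_k)\in\mathcal D$ tending to $(U,L(U))$. The operators

$$L_k=L+\|U_k\|^{-2}\,(V_k-L(U_k))\,\langle U_k,\cdot\rangle$$

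tend to $L$ and map $U_k$ to $V_k$. None of them is GUS.

(b) ⇒ (c). Condition (b) passes to every $L_P$, so it suffices to consider the subspaces $\mathcal E_S$. We use induction on the size of the staircase. A nonempty staircase has the form $S'=S\cup\{(i,j),(j,i)\}$, where $S$ is a smaller staircase. Since $\Delta_L(\mathcal E_S)>0$, there is a unique $U\in\mathcal E_{S'}$ with $U_{ij}=1$ and $V:=L(U)\perp\mathcal E_S$. The Schur determinant formula gives

$$V_{ij}=\Delta_L(\mathcal E_{S'})/\Delta_L(\mathcal E_S).$$

We claim that $UV$ is upper triangular. Suppose that $U_{pq}V_{qk}\ne0$ with $k<p$. Then $(p,q)\in S'$ and $(k,q)\notin S$. The staircase property puts both positions in $S'\setminus S$. This is impossible, because that set has at most one position in each column.

Each diagonal entry of $UV$ is either $0$ or $V_{ij}$. Hence (b) forces $V_{ij}>0$, and $\Delta_L(\mathcal E_{S'})>0$.

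(c) ⇒ (b). We use induction on $n$, for all block structures at once. If $\nu\le2$, all blocks have order one. The assertion is then the theorem of Fiedler and Pták (1962) that a matrix $M$ with positive principal minors satisfies $\max_i x_i(Mx)_i>0$ for $x\ne0$. Let $\nu\ge3$.

*Step 1. If $\bar c\in\mathcal C\setminus\{0\}$, then $\mathcal T(\bar c)$ meets the graph of $L$ only at zero.*

Let $(U,V)\in\mathcal T(\bar c)$ with $V=L(U)$. The statement and hypothesis (c) are invariant under $\mathcal G$. We may therefore assume that $\bar X$ and $\bar Y$ are diagonal with entries $0$ and $1$, and that the indices of each block come in the order $\alpha,\beta,\gamma$. Then $V_{\alpha\gamma}=-U_{\alpha\gamma}$.

Number the indices of a given block $1,\dots,p$. Call $(i,j)\in\alpha\times\gamma$ a *corner* if $i+j=p+1$. By the singular value decomposition, orthogonal transformations of the $\alpha$ and $\gamma$ coordinates make $U_{\alpha\gamma}$, and hence $V_{\alpha\gamma}$, vanish off the corners. Do this in every block. Let $S_0$ consist, in each block, of the positions

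$$(i,j)\quad\text{with}\quad i\in\alpha\ \text{ and }\ (j\notin\gamma\ \text{ or }\ i+j\le p),$$

and their transposes. This is a staircase. Put $\mathcal E_0=\mathcal E_{S_0}$. Let $\mathcal F$ be the space of matrices in $\mathcal S$ supported on $\beta\times\beta$, the corners and their transposes. By (5),

$$U\in\mathcal E_0\oplus\mathcal F,\qquad V\perp\mathcal E_0. \tag{7}$$

Identify $\mathcal F$ isometrically with a block-diagonal space $\mathcal S'$. Its blocks are those of $\mathcal S_\beta$, together with one block of order one for each corner, which holds $\sqrt2$ times the corner entry. Since $\bar c\ne0$, the order of $\mathcal S'$ is less than $n$.

Adding to $S_0$ any staircase of the $\beta$ blocks, and any set of corners with their transposes, yields a staircase. Moreover, $\mathcal E_0$ and the corners are unaffected by orthogonal transformations of the $\beta$ coordinates. Hence $\mathcal E_0\oplus\mathcal E'$ is a staircase subspace of $\mathcal S$ whenever $\mathcal E'$ is one of $\mathcal S'$.

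Write the compression of $L$ to $\mathcal E_0\oplus\mathcal F$ in blocks $L_{00},L_{01},L_{10},L_{11}$. By (c), $L_{00}$ is nonsingular. The Schur complement $L'=L_{11}-L_{10}L_{00}^{-1}L_{01}$ satisfies

$$\Delta_{L'}(\mathcal E')=\Delta_L(\mathcal E_0\oplus\mathcal E')/\Delta_L(\mathcal E_0)>0.$$

By induction, $L'$ satisfies (b) on $\mathcal S'$. This is vacuous if $\mathcal F=\{0\}$.

Let $U',V'\in\mathcal S'$ be the components of $U,V$ in $\mathcal F$. By (7), $V'=L'(U')$. The product $U'V'$, formed in $\mathcal S'$, consists of $U_{\beta\beta}V_{\beta\beta}$ and the scalars $-2U_{ij}^2$ at the corners. Its spectrum lies in $\mathbb R_-$ by Theorem 3.2, so $U'=0$. Now (7) gives $U\in\mathcal E_0$ and $L_{00}U=0$. Thus $U=0$.

*Step 2. $L$ is GUS.*

The map $\Psi$ is injective near every $\bar c\ne0$. Otherwise, normalized differences of points with equal images would have a limit that contradicts Step 1. In particular, $\Psi$ cannot vanish on a ray. By homogeneity, $\|\Psi(\bar c)\|/\|\bar c\|$ lies between two positive constants.

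By invariance of domain, $\Psi:\mathcal C\setminus\{0\}\to\mathcal S\setminus\{0\}$ is therefore a proper local homeomorphism, and hence a covering map. Both spaces are homeomorphic to $\mathbb R^\nu\setminus\{0\}$, which is connected and simply connected for $\nu\ge3$. So $\Psi$ is bijective.

*Step 3.* There are finitely many staircases and the orthogonal group is compact, so (c) is an open condition on $L$. Steps 1 and 2 thus apply to all nearby operators. This gives (d), and hence (b). □

Covering arguments like the one in Step 2 are familiar for piecewise affine maps (Kuhn and Löwen 1987, Robinson 1992).

It follows from (c) that the properties in Theorem 4.4 pass from $L$ to its adjoint. For a single block of order two, (c) says that $\det L>0$ and that $\langle X,L(X)\rangle$ and $\langle X,L^{-1}(X)\rangle$ are positive for all $X$ of rank one.

EXAMPLE 4.5. Let $L(X)=AX+XA^T$ with $A=\begin{pmatrix}0&1\\-1&1\end{pmatrix}$. The eigenvalues of $A$ have positive real parts and $A+A^T\succeq0$, so $L$ is GUS (Gowda and Song 2000). The minor for $S=\{(1,1)\}$ is zero. Thus, unlike in the vector case, Theorems 4.1 and 4.4 describe different classes.

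EXAMPLE 4.6. Let $m=1$ and $L(X)=AXA^T$ with $A+A^T\succ0$. In any orthonormal basis, $A=T_1^TDT_2$ with $T_1,T_2$ unit upper triangular and $D$ positive diagonal. Congruences by $T_1$ and $T_2$ act on $\mathcal E_S$ with determinant one, so

$$\Delta_L(\mathcal E_S)=\prod_{(i,j)\in S,\ i\le j}D_{ii}D_{jj}>0.$$

This recovers the known GUS property of these operators (see Gowda et al. 2003), with Lipschitzian dependence on $Q$. Now take

$$A=\begin{pmatrix}1&-\sqrt2\\ \sqrt2&1\end{pmatrix},\qquad H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad L(H)=\begin{pmatrix}-1&2\sqrt2\\2\sqrt2&1\end{pmatrix}.$$

Since $\langle H,L(H)\rangle=-2$, the operator is not monotone.

As $s\downarrow0$, the derivatives of $[\cdot]_+$ at $\operatorname{diag}(s^2,-s)$ and $\operatorname{diag}(-s,s^2)$ tend to the projectors onto the two diagonal entries. Let $J$ be their average. Since $I-L$ is nonsingular, $I-J(I-L)$ belongs to Clarke's generalized Jacobian at zero of the projective residual $R(X)=X-[X-L(X)]_+$. This operator annihilates $H$. Nonsingularity of Clarke's Jacobian is therefore not necessary for the properties in Theorem 4.4.

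**5. Strong regularity of nonlinear problems.** Let $d\ge\nu$, and let $h:\mathbb R^d\to\mathbb R^{d-\nu}$ and $G,F:\mathbb R^d\to\mathcal S$ be continuously differentiable. Consider the problem

$$h(x)=0,\qquad (G(x),F(x))\in\mathcal C. \tag{8}$$

It includes the complementarity problems of Sun and Sun (2002) and the optimality systems of nonlinear semidefinite programs. For $\mu\in\mathbb R$ and $w=(x,Z)$, put

$$c_\mu(Z)=\tfrac12\Big(\sqrt{Z^2+4\mu^2I}+Z,\ \sqrt{Z^2+4\mu^2I}-Z\Big),$$

$$N_\mu(w)=\big(h(x),\ (G(x),F(x))-c_\mu(Z)\big).$$

Then $c_0=c$, and (8) is equivalent to $N_0(w)=0$.

If $\mu>0$, the pair $(X,Y)=c_\mu(Z)$ satisfies $X-Y=Z$ and $XY=\mu^2I$. Its derivative $(U,V)$ in a direction $H$ therefore satisfies

$$U-V=H,\qquad XV+UY=0,\qquad V=-WUW\quad\text{with }W=\mu X^{-1}. \tag{9}$$

By a dimension count, every pair $(U,-WUW)$ with this $W$ arises from some $H$.

Fix a solution $\bar x$ of (8). Let $\bar c=(\bar X,\bar Y)=(G(\bar x),F(\bar x))$ and $\bar w=(\bar x,\bar X-\bar Y)$.

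DEFINITION 5.1. The solution $\bar x$ is *strongly regular* if $N_0$ maps a neighborhood of $\bar w$ bijectively onto a neighborhood of zero, with a Lipschitzian inverse. Equivalently, when small constants are added to $h$, $G$ and $F$, problem (8) has a locally unique solution that is Lipschitzian in those constants.

For $\xi\in\mathbb R^d$ write $U_\xi=G'(\bar x)\xi$ and $V_\xi=F'(\bar x)\xi$. Use the notation of §3. For a staircase subspace $\mathcal E$ of $\mathcal S_\beta$, define $M_{\mathcal E}:\mathbb R^d\to\mathbb R^{d-\nu}\times\mathcal S$ by

$$M_{\mathcal E}\xi=\big(h'(\bar x)\xi,\ \ \bar XV_\xi+V_\xi\bar X+U_\xi\bar Y+\bar YU_\xi+\Pi_{\mathcal E}V_\xi+(\Pi_{\mathcal S_\beta}-\Pi_{\mathcal E})U_\xi\big).$$

THEOREM 5.2. *The following are equivalent:*

(a) *$\bar x$ is strongly regular;*

(b) *only $\xi=0$ satisfies*
$$h'(\bar x)\xi=0,\qquad \bar XV_\xi+U_\xi\bar Y=0,\qquad \sigma(U_\xi V_\xi)\subset\mathbb R_-;$$

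(c) *the determinants of all the $M_{\mathcal E}$, taken in fixed bases, have the same nonzero sign;*

(d) *the derivatives $N_\mu'(w)$ have uniformly bounded inverses for $w$ near $\bar w$ and small $\mu>0$.*

PROOF. By Theorem 3.2, the last two conditions in (b) say that $(U_\xi,V_\xi)\in\mathcal T(\bar c)$.

(a) ⇒ (b). Suppose that $h'(\bar x)\xi=0$ and $(U_\xi,V_\xi)=\lim\,(c(Z_k)-c(Z_k'))/t_k$, as in Definition 3.1. Then

$$N_0(\bar x+t_k\xi,Z_k)-N_0(\bar x,Z_k')=o(t_k),$$

and (a) gives $\xi=0$.

(b) ⇒ (a). By invariance of domain, it suffices to prove $\|w-w'\|\le\kappa\|N_0(w)-N_0(w')\|$ near $\bar w$ for some $\kappa$. If this fails, there are distinct $w_k,w_k'\to\bar w$ with $N_0(w_k)-N_0(w_k')=o(\|w_k-w_k'\|)$. A limit $(\xi,H)$ of the normalized differences satisfies

$$h'(\bar x)\xi=0,\qquad (U_\xi,V_\xi)\in\mathcal T(\bar c),\qquad H=U_\xi-V_\xi. \tag{10}$$

By (b), this unit vector is zero, a contradiction.

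(b) ⇔ (c). Write $M_0=M_{\{0\}}$. If $M_0\xi=0$, then $h'(\bar x)\xi=0$, equation (4) holds, and $(U_\xi)_{\beta\beta}=0$. By Theorem 3.2, (b) thus implies that $M_0$ is nonsingular. So does (c), and we may assume it.

For $H\in\mathcal S_\beta$, let $\xi=M_0^{-1}(0,H)$ and $L(H)=(V_\xi)_{\beta\beta}$. Then $(U_\xi)_{\beta\beta}=H$, and these $\xi$ are all the solutions of the two equations in (b). Hence (b) says that $L$ satisfies Theorem 4.4(b).

The maps $M_{\mathcal E}$ and $M_0$ differ only in their $\mathcal S_\beta$ component. Therefore

$$\det(M_{\mathcal E}M_0^{-1})=\det(\Pi_{\mathcal E}L+I-\Pi_{\mathcal E})=\Delta_L(\mathcal E),$$

and Theorem 4.4 applies.

(b) ⇒ (d). If (d) fails, there are $\mu_k\downarrow0$, $w_k\to\bar w$ and unit vectors $(\xi_k,H_k)\to(\xi,H)$ with $N'_{\mu_k}(w_k)(\xi_k,H_k)\to0$. The corresponding pairs in (9) tend to $(U_\xi,V_\xi)$. This limit satisfies (4) and lies in $\overline{\mathcal W}$. We obtain (10) and the same contradiction.

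(d) ⇒ (b). Let $(U,V)$ satisfy (4), with $V_{\beta\beta}=-WU_{\beta\beta}W$ for a positive definite $W\in\mathcal S_\beta$. Put $Z_\mu=\bar X-\bar Y+\mu(W^{-1}-W)$. At $Z_\mu$, the weight in (9) is

$$W_\mu=\operatorname{diag}\big(\mu(\bar X_{\alpha\alpha}^{-1}+o(1)),\ W,\ \mu^{-1}(\bar Y_{\gamma\gamma}+o(1))\big)\qquad(\mu\downarrow0).$$

Keep the $\alpha\alpha$, $\alpha\beta$, $\alpha\gamma$ and $\beta\beta$ blocks of $U$ and the $\beta\gamma$ and $\gamma\gamma$ blocks of $V$. Determine the other blocks from $V_\mu=-W_\mu U_\mu W_\mu$. By (5), $(U_\mu,V_\mu)\to(U,V)$.

Let $\kappa$ be the bound in (d), and apply it at $(\bar x,Z_\mu)$ to the vector $(\xi,U_\mu-V_\mu)$. In the limit,

$$\|\xi\|\le\kappa\|(h'(\bar x)\xi,\ U_\xi-U,\ V_\xi-V)\|\qquad\forall\,\xi.$$

The pairs $(U,V)$ considered here are dense in $\mathcal T(\bar c)$ by (3) and Theorem 3.2. So the inequality holds on all of $\mathcal T(\bar c)$, which gives (b). □

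**6. A smoothing Newton method.** We use a version of the method of Qi et al. (2000), which Sun et al. (2004) carried over to matrix equations. The line search analysis is theirs. The new ingredient is the invertibility supplied by the preceding sections.

Let $z=(\mu,w)$ and $E(z)=(\mu,N_\mu(w))$. Choose any $w_0$, any $\mu_0>0$, and $0<\delta\le\min(\mu_0,1/2)$. Given $z_k$, put $\theta_k=\|E(z_k)\|$ and $\tau_k=\delta\min(1,\theta_k^2)$, and solve

$$E(z_k)+E'(z_k)p_k=(\tau_k,0). \tag{11}$$

Set $z_{k+1}=z_k+s_kp_k$, where $s_k$ is the largest $s\in\{1,\frac12,\frac14,\dots\}$ with $\|E(z_k+sp_k)\|\le(1-s/4)\theta_k$.

THEOREM 6.1. *Let $h,G,F$ have locally Lipschitzian derivatives. Assume that*

(i) *for every $x$, only $\xi=0$ satisfies $h'(x)\xi=0$ and $(G'(x)\xi,F'(x)\xi)\in\mathcal W$;*

(ii) *$\|N_0(w)\|\to\infty$ as $\|w\|\to\infty$.*

*Then the method is well defined, $\{z_k\}$ is bounded, and $\theta_k\to0$. If an accumulation point corresponds to a strongly regular solution, then $\{z_k\}$ converges to it Q-quadratically.*

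PROOF. By (9) and (i), $E'(z)$ is nonsingular for $\mu>0$. Since $\tau_k\le\theta_k/2$,

$$\|E(z_k+sp_k)\|\le(1-s/2)\theta_k+o(s), \tag{12}$$

so $s_k$ exists. From $\mu_{k+1}=(1-s_k)\mu_k+s_k\tau_k$ we get $\mu_k\ge\tau_k>0$ by induction. The iterates are bounded by (ii), because $\theta_k$ decreases and $\|N_\mu(w)-N_0(w)\|\le\sqrt{2n}\,\mu$.

Suppose that $\lim\theta_k>0$. Then $\mu_k$ and $\tau_k$ stay away from zero, the $p_k$ are bounded, and the remainder in (12) is uniform in $k$. Hence $\inf s_k>0$, which forces $\theta_k\to0$, a contradiction.

The absolute value of $\begin{pmatrix}Z&2\mu I\\2\mu I&-Z\end{pmatrix}$ has both diagonal blocks equal to $\sqrt{Z^2+4\mu^2I}$. Since $|\cdot|$ is strongly semismooth and composition preserves this property (Sun and Sun 2002, Theorem 4.13 and Lemma 3.9), $E$ is strongly semismooth. At an accumulation point $\bar z$ we have $E(\bar z)=0$, and so

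$$E(z)-E'(z)(z-\bar z)=O(\|z-\bar z\|^2)\qquad(\mu>0,\ z\to\bar z).$$

If the corresponding solution is strongly regular, Theorem 5.2(d) bounds $E'(z)^{-1}$ near $\bar z$. For $z_k$ near $\bar z$, it follows that $\|z_k-\bar z\|=O(\theta_k)$. By (11), also $\|z_k+p_k-\bar z\|=O(\|z_k-\bar z\|^2)$. Thus $\|E(z_k+p_k)\|=O(\theta_k^2)$, the unit step is accepted, and the convergence is quadratic. □

COROLLARY 6.2. *Consider (8) with $x=X\in\mathcal S$, $G(X)=X$ and no $h$.*

(a) *If $F(X)=L(X)+Q$ and $L$ is GUS, the method converges to the solution from every starting point. The convergence is Q-quadratic if the solution is strongly regular, and in particular if all staircase minors of $L$ are positive.*

(b) *Suppose that $F'$ is locally Lipschitzian and takes its values in a compact set of operators with positive staircase minors. Then (8) has exactly one solution, and the method converges to it Q-quadratically from every starting point.*

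PROOF. (a) Assumption (i) follows from $\mathcal W\subset\mathcal D$. Assumption (ii) holds because $\Psi$ is positively homogeneous and vanishes only at zero. Positive minors give strong regularity by Theorems 4.4(b) and 5.2(b).

(b) By compactness, (6) holds with one constant for all $L=F'(X)$. Write $N_\mu'(w)(\xi,H)=(\xi-U,\ L(\xi)-V)=(r_1,r_2)$, with $(U,V)$ as in (9). Then $V-L(U)=L(r_1)-r_2$. Hence $\|N'_\mu(w)^{-1}\|\le\kappa'$ for some $\kappa'$, all $w$ and all $\mu>0$.

By Hadamard's theorem, a continuously differentiable map of Euclidean space with uniformly bounded inverse derivative is a diffeomorphism (Ortega and Rheinboldt 1970). Thus $\|w-w'\|\le\kappa'\|N_\mu(w)-N_\mu(w')\|$, and the same holds for $N_0$ in the limit. This gives (ii), uniqueness and strong regularity. Theorem 6.1 gives existence and convergence. □

**7. Final remarks.** The secants of the matrix absolute value are those of the vector absolute value, up to a change of basis. This yields both forms of the P-matrix theorem for semidefinite complementarity. The eigenvalues of $XL(X)$ replace the products $x_i(Mx)_i$, and staircase minors replace principal minors. The minor test ranges over all orthonormal bases, and we make no claim about its computational complexity. Natural next steps are to evaluate it for structured operators such as $X\mapsto X-AXA^T$, and to find its counterpart for the other symmetric cones.
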